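# Differentially Private Estimation of the Gini Index When Mean Income Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing private algorithms for the Gini index add noise that grows with the ratio of an income cap to the mean income. We ask how much of this cost remains when the mean is known, and we show that no cap and no tail assumption are needed. Top-coding the data so that they respect the known total reduces the global sensitivity from $1$ to $2/(n-1)$. Over all income distributions with a given mean, the minimax mean squared error under $\varepsilon$-differential privacy is asymptotic to $1/n+8/(n\varepsilon)^2$. When respondents privatize their own incomes, two rounds of one-bit reports attain the optimal error rate $1/(\varepsilon\sqrt n)$. One round loses a factor of order $\ln\ln(n\varepsilon^2)$. We find the exact leading constant of the one-round error for every $\varepsilon$. Its formula changes at $\varepsilon=\ln 3$.

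*Keywords:* calibration; heavy tails; local privacy; minimax risk; top-coding.

## 1 Introduction

The Gini index summarizes inequality by comparing the average gap between two incomes with the mean income. One very large income can move it from zero to nearly one. This makes it difficult to estimate from heavy-tailed data (Fontanari et al. 2018) and difficult to release under differential privacy (DP).

Lan and Reiter (2025) address the second difficulty with smooth sensitivity. They confine incomes to an interval $[L,U]$ and add noise of order $IQ(X)/(n\varepsilon)$, where $IQ(X)=(U-L)/\bar x$. They identify a large $IQ(X)$ as the main obstacle to an accurate release. Li and Reiter (2026) treat the Theil index and the mean log deviation, again with a cap.

An organization may know the mean much better than it knows $U$. Income totals appear in administrative tabulations and national accounts. They are also preserved when top-coded incomes are replaced by their average. This leads to our question: can knowledge of the mean take the place of a bound on the largest income?

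General-purpose methods give slow rates here. Treating the smaller of two incomes as a variable with finite variance gives a privacy error of order $(n\varepsilon)^{-1/2}$ (Kamath et al. 2020). In the local model, where no one is trusted with the data, Bell et al. (2020) and Ghazi et al. (2023) estimate the Gini mean difference on a bounded range. Balancing the noise in the latter work against the bias from a cap gives error $(n\varepsilon^2)^{-1/4}$. We have not found earlier work on private estimation of the Gini index with a known mean.

We show that the mean can replace the cap, and we double both exponents. Over all nonnegative income distributions with the given mean, the best possible root mean squared errors are as follows.

| Setting | Minimax error | Result |
|---|---|---|
| Trusted organization | $(1+o(1))\sqrt{1/n+8/(n\varepsilon)^2}$ | Theorem 4.2 |
| Local, two or more rounds | $\Theta\big(1/(\varepsilon\sqrt n)\big)$ | Theorem 4.3 |
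| Local, one round | $\left(\dfrac2\pi+o(1)\right)\dfrac{\ln\ln(n\varepsilon^2)}{s(\varepsilon)\sqrt n}$ | Theorem 4.4 |

Here
$$
s(\varepsilon)=\begin{cases}\tfrac12\sinh\varepsilon, & \varepsilon\le\ln3,\\[2pt] (1-e^{-\varepsilon})\big(\sqrt{e^\varepsilon+1}-1\big), & \varepsilon>\ln 3.\end{cases}\tag{1}
$$
For a fixed dataset with a known mean, we also obtain an unbiased release whose noise is Laplace with scale $2/((n-1)\varepsilon)$, whatever the value of $IQ(X)$.

Our local results build on several earlier ideas. Butucea et al. (2023) and Ghazi et al. (2023) show that interaction can help in estimating quadratic functionals, and we use their strategy of linearizing around a first-round estimate. Ghazi et al. also derive one-round lower bounds from linear queries. Threshold queries are known to cost a logarithmic factor (Edmonds et al. 2020; Liu et al. 2026), and the constant $1/\pi$ is familiar from factorizations of the prefix-sum matrix (Mathias 1993; Fichtenberger et al. 2023). Our iterated logarithm arises from thresholds on about $\ln(n\varepsilon^2)$ scales of income. Its exact constant requires a new randomizer and a matching information bound.

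Section 2 gives definitions, and Section 3 describes three algorithms. Section 4 proves their guarantees and the lower bounds, with two calculations deferred to the Appendix. Section 5 evaluates some of the bounds, and Section 6 discusses limitations.

## 2 Background

Let $X=(x_1,\dots,x_n)$ contain $n\ge2$ nonnegative incomes with mean $\bar x$. We write $X\wedge t$ for the data top-coded at $t$, with entries $\min(x_i,t)$.

### 2.1 Gini Index

We normalize the index as in the ordered-data formula of Lan and Reiter. Since $|x-y|=x+y-2\min(x,y)$, for $\bar x>0$ we have
$$
g(X)=\frac{\sum_{i\ne j}|x_i-x_j|}{2n(n-1)\bar x}=1-\frac{W(X)}{\bar x},\qquad W(X)=\frac{\sum_{i\ne j}\min(x_i,x_j)}{n(n-1)}.\tag{2}
$$
For a distribution $P$ with mean $\mu$, let $Y,Y'$ be independent draws and let $\bar F(t)=\Pr(Y>t)$. The population index has the classical form (Dorfman 1979)
$$
g(P)=1-\frac{\theta(P)}\mu,\qquad \theta(P)=E\min(Y,Y')=\int_0^\infty\bar F(t)^2\,dt .
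$$
The quantity $\theta=\mu(1-g)$ is the welfare index of Sen (1976).

Some outside information is necessary even without privacy, as in Bahadur and Savage (1956). Start with all incomes equal to one and move a fraction $a$ to $a^{-2}$. As $a\to0$, the change becomes undetectable while the index tends to one.

### 2.2 Differential Privacy

An algorithm $\mathcal M$ is $\varepsilon$-DP if $\Pr(\mathcal M(X)\in A)\le e^\varepsilon\Pr(\mathcal M(X')\in A)$ for all events $A$ and all $X,X'\in[0,\infty)^n$ that differ in one entry. If a statistic changes by at most $\Delta$ between such datasets, adding Laplace noise of scale $\Delta/\varepsilon$ gives $\varepsilon$-DP (Dwork et al. 2006).

In the local model, each respondent sends one report from a distribution $Q(\cdot\mid x)$ satisfying $Q(A\mid x)\le e^\varepsilon Q(A\mid x')$ for all $A,x,x'$. In a *one-round* protocol, $Q$ may depend on the respondent and on public random numbers. In an *interactive* protocol, it may also depend on earlier reports. For $v\in[-1,1]$, randomized response $\mathrm{RR}(v)$ takes the values $\pm\coth(\varepsilon/2)$ and has mean $v$. It satisfies the local constraint.

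### 2.3 Minimax Risk

Suppose the incomes are independent draws from $P$. Define
$$
R=\inf_{\tilde g}\ \sup_{P:\,EY=\mu}\big(E(\tilde g-g(P))^2\big)^{1/2}.
$$
We write $R_C$, $R_I$ and $R_1$ when the infimum is over $\varepsilon$-DP algorithms, interactive local protocols and one-round local protocols, respectively.

When studying these risks we rescale so that $\mu=1$, and we estimate $\theta=1-g$. Put $N=n\varepsilon^2$. Asymptotic statements are uniform over $0<\varepsilon\le\varepsilon_0$ for any fixed $\varepsilon_0$, on which implied constants may depend.

## 3 Algorithms

The first algorithm top-codes the data just enough to keep their mean at or below a public bound. The top-code depends on the data and is never released.

> **Algorithm 1: Trusted organization.** The inputs are $X$, a public value $\mu>0$, and a slack $\eta\ge0$.
>
> 1. Set $b=(1+\eta)\mu$ and $\Delta=2(1+\eta)/(n-1)$.
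> 2. Find $\tau=\sup\{t:\sum_i\min(x_i,t)\le nb\}$, which is infinite if $\bar x\le b$.
> 3. Release $\tilde g=1-W(X\wedge\tau)/\mu+\mathrm{Laplace}(\Delta/\varepsilon)$.

After sorting, this takes linear time. Consider the example $X=(3,6,7,7.5)$ of Lan and Reiter, with $\mu=5.875$ and $\eta=0$. Nothing is top-coded, and the value before noise is $1-(28/6)/5.875\approx0.206=g(X)$. If $7.5$ is replaced by one million, the Gini index jumps to nearly one. However, $\tau$ becomes $7.5$, so the distribution of the release does not change.

The local algorithms use income brackets that are equally spaced in $1/x$. Set
$$
T=\lceil\sqrt N\rceil,\quad m=T^2,\quad t_i=T/i\ \ (1\le i\le m),\quad t_{m+1}=0,\quad \ell_i=t_i-t_{i+1}.
$$
Each respondent clamps their income to $[1/T,T]$. They then round it randomly to an adjacent grid point, preserving its expectation. Call the result $Y^*$. On the grid $\{t_1,\dots,t_m\}$, define $e_i(y)=\mathbf 1\{y\ge t_i\}$. Let $q_i$ be probabilities proportional to $\ell_i^{2/3}$.

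> **Algorithm 2: Two rounds.** Form three groups of $n_0=\lfloor n/3\rfloor$ respondents.
>
> 1. Each member of group 1 receives an independent index $i\sim q$ and reports $\mathrm{RR}(e_i(Y^*))$. Let $A_i$ be the sum of the reports with index $i$, divided by $n_0q_i$. At the same time, obtain $A_i'$ from group 2 in the same way.
> 2. Publish $\psi=\sum_i\ell_i(A_i+A_i')e_i$ and $\Psi=\sum_i\ell_i|A_i+A_i'|$. Each member of group 3 reports $\mathrm{RR}(\psi(Y^*)/\Psi)$, with $0/0=0$. Let $\bar Z$ be the average report.
> 3. Release $1-\hat\theta$, where $\hat\theta=\Psi\bar Z-\sum_i\ell_iA_iA_i'$.

With one round, the same reports must serve for every function $\psi$ that a second round might have requested. We let each respondent report a random function on the grid. For large $N$, set
$$
J=\ln T,\qquad H=\ln J,\qquad\gamma=H^{-1/4},
$$
and choose a grid point $B\in[H^{1/4},2H^{1/4}]$. With $s=s(\varepsilon)$, let
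$$
d_+=e^\varepsilon-1,\quad d_-=1-e^{-\varepsilon},\quad a_+=s,\quad a_-=\min(s,d_-).
$$
Define a distribution $\nu$ on functions $r$ as a mixture of two components.

* With probability $\gamma$, draw $i$ with probability $q_i'=\frac12\big(q_i+\ell_i\mathbf 1\{t_i\le B\}/B\big)$. Set $r=1\pm\gamma a_-e_i$, with a fair sign.
* With probability $1-\gamma$, draw a sign $\sigma$ with probability $w_\sigma=a_{-\sigma}/(a_++a_-)$. Independently draw $\lambda$ with density $1/(H\lambda)$ on $[1/J,1]$. Cut the real line at the points of a Poisson process of rate $\lambda$, and mark each piece independently with probability $a_\sigma/d_\sigma$. Set $r(y)=e^{\sigma\varepsilon}$ if $y>B$ and $\ln y$ lies in a marked piece. Set $r(y)=1$ otherwise.

Since $e^{\sigma\varepsilon}=1+\sigma d_\sigma$ and $w_+a_+=w_-a_-$, we have $E_\nu r(y)=1$ for every $y$. We regard functions on the grid as vectors, and we define the matrices $\Sigma=E_\nu rr^\top$ and $K=(\min(y,y'))_{y,y'}$.

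> **Algorithm 3: One round.**
>
> 1. Respondent $u$ reports a function $r_u$ drawn from $r(Y_u^*)\,\nu(dr)$. This can be done by privately drawing from $\nu$ until a draw is accepted, with acceptance probability $e^{-\varepsilon}r(Y_u^*)$.
> 2. Set $V_u=\Sigma^{-1}r_u$.
> 3. Release $1-\hat\theta$, where $\hat\theta=\sum_{u\ne v}V_u^\top KV_v/(n(n-1))$.

The likelihood ratio of a report is $r(y)/r(y')\le e^\varepsilon$, so the protocol is locally private. Reports with two likelihood values follow Kairouz et al. (2016), and the linear decoding is of the kind used by McKenna et al. (2020).

## 4 Analysis

Sections 4.1 and 4.2 concern a trusted organization. Sections 4.3 and 4.4 concern the local model.

### 4.1 Sensitivity After Top-Coding to a Total

The statistic in Algorithm 1 is a Lipschitz extension in the sense of Blocki et al. (2013) and Kasiviswanathan et al. (2013). Its sensitivity is small because one person's pairwise minima sum to at most the total income of everyone else.

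**Lemma 4.1.** *Raising one income by any amount, and recomputing $\tau$, changes $W(X\wedge\tau)$ by an amount in $[0,\,2b/(n-1)]$.*

*Proof.* Let $c(t)$ count the incomes exceeding $t$. Then
$$
\sum_i\min(x_i,t)=\int_0^tc,\qquad n(n-1)W(X\wedge\tau)=\int_0^\tau c(c-1).
$$
Raising an income from $x$ to $x'$ adds one to $c$ on $[x,x')$ and gives a top-code $\tau'\le\tau$. Put $I=[x,x')\cap[0,\tau')$. The second integral changes by
$$
2\int_Ic-\int_{\tau'}^\tau c(c-1).\tag{3}
$$
This is at most $2\int_0^\tau c\le2nb$.

If $\tau'=\infty$, the last term of (3) is absent. Otherwise,
$$
\int_0^{\tau'}c+|I|=nb\ge\int_0^\tau c,
$$
so $\int_{\tau'}^\tau c\le|I|$. Since $c$ is nonincreasing, the subtracted term in (3) is at most $c(\tau')|I|$, while the first term is at least $2c(\tau')|I|$. Thus (3) is nonnegative. ∎

**Theorem 4.1.** *For every fixed $\mu>0$, Algorithm 1 is $\varepsilon$-DP on $[0,\infty)^n$. The same privacy inequality holds for datasets that differ by a transfer of any size between two people. If $0<\bar x\le(1+\eta)\mu$, then*
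$$
\tilde g=g(X)+(1-g(X))\Big(1-\frac{\bar x}\mu\Big)+\mathrm{Laplace}(\Delta/\varepsilon).\tag{4}
$$

*Proof.* Lemma 4.1 gives sensitivity $\Delta$. Two datasets related by a transfer each arise from their entrywise minimum by raising one income. Both increments of $W(X\wedge\tau)/\mu$ lie in $[0,\Delta]$, so they differ by at most $\Delta$. Finally, $\bar x\le b$ gives $\tau=\infty$, and (4) follows from (2). ∎

Privacy does not require $\mu$ to be correct. If $\mu=\bar x$, the release is unbiased. If $\mu>\bar x$, the middle term of (4) is the standard correction that assigns missing income to the very top (Alvaredo 2011).

Publishing the exact mean of the confidential data is not itself DP. When such a mean is already public, the relevant guarantee is the one for transfers, which leave the mean unchanged.

### 4.2 Exact Risk for a Trusted Organization

All our upper bounds for $\theta$ use only $EY\le1$. The next lemma lets us use the same class for lower bounds.

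**Lemma 4.2.** *An estimator of $\theta$ with values in $[0,1]$ has the same worst-case mean squared error over $\{EY=1\}$ as over $\{EY\le1\}$.*

*Proof.* Suppose $P$ has mean $\mu'<1$. Let $P_a=(1-a)P+a\delta_y$, where $ay=1-(1-a)\mu'$. This distribution has mean one. As $a\to0$,
$$
\theta(P_a)=(1-a)^2\theta(P)+2a(1-a)E_P\min(Y,y)+a^2y\to\theta(P).
$$
The two sample distributions are within $na$ in total variation, so the risks converge. ∎

Clipping an estimate to $[0,1]$ never increases its error, so this restriction is harmless.

**Theorem 4.2.** *If $0<\eta\le1$ and $P$ has mean $\mu$, Algorithm 1 satisfies*
$$
0\le E\tilde g-g(P)\le\frac2{n\eta^2},\qquad \operatorname{Var}\tilde g\le\frac{n\Delta^2}4+\frac{2\Delta^2}{\varepsilon^2}.
$$
*As $n\varepsilon\to\infty$,*
$$
R_C^2=(1+o(1))\Big(\frac1n+\frac8{n^2\varepsilon^2}\Big),
$$
*and Algorithm 1 attains this risk with $\eta=n^{-1/5}$.*

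*Proof.* A function of $n$ independent variables that changes by at most $\Delta$ in each has variance at most $n\Delta^2/4$ (Boucheron et al. 2013, Corollary 3.2). Adding the Laplace variance gives the variance bound.

Take $\mu=1$, and let $Y_1,\dots,Y_n$ be the sample. Since $EW(X)=\theta$, the bias is
$$
E\big[W(X)-W(X\wedge\tau)\big]=\int_0^\infty\bar F(t)^2\,\Pr\Big(2t+\sum_{i\ge3}\min(Y_i,t)>n(1+\eta)\Big)dt .
$$
The sum has mean at most $n$ and variance at most $nt$. For $t\le n\eta/4$, Chebyshev's inequality bounds the probability by $4t/(n\eta^2)$. For larger $t$ this bound exceeds one, so it still holds. Also,
$$
\int_0^\infty 2t\bar F(t)^2dt=E\big[\min(Y,Y')^2\big]\le E[YY']\le1 .
$$
This proves the bias bound. With $\eta=n^{-1/5}$, the squared bias is $o(1/n)$ and $\Delta\sim2/n$. The matching lower bound is proved in Appendix A.1. ∎

The bounded differences inequality (Boucheron et al. 2013, Theorem 6.2) and the Laplace tail also give a confidence interval. For every $n$ and every $P$ with mean $\mu$, with probability at least $1-\alpha$,
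$$
|\tilde g-g(P)|\le\frac2{n\eta^2}+\Delta\sqrt{\frac n2\ln\frac4\alpha}+\frac\Delta\varepsilon\ln\frac2\alpha.\tag{5}
$$
Its width involves no confidential quantity.

### 4.3 Local Privacy with Two Rounds

Let $p$ be the probability vector of $Y^*$, and let $G_i=\Pr(Y^*\ge t_i)$. Since $K=\sum_i\ell_ie_ie_i^\top$, the value of $\theta$ after rounding is
$$
\theta^*=p^\top Kp=\sum_i\ell_iG_i^2 .
$$
We also have $\sum_i\ell_iG_i=EY^*\le1+1/T\le2$.

**Lemma 4.3.** *If $EY\le1$, then $|\theta-\theta^*|\le2/T$. Moreover,*
$$
\sum_i(\ell_i/q_i)^2=\Big(\sum_i\ell_i/\sqrt{q_i}\Big)^2\le125\,T^2.\tag{6}
$$

*Proof.* The interval $[0,1/T]$ contributes at most $1/T$ in absolute value to $\theta-\theta^*$, with a nonpositive sign. The interval $[T,\infty)$ contributes between $0$ and $\bar F(T)\int\bar F\le1/T$.

For $i<m$, $G_i$ is the average of $\bar F$ on $[t_{i+1},t_i]$. This bracket therefore contributes $\int_{t_{i+1}}^{t_i}(\bar F-G_i)^2\le\ell_i\pi_i^2/4$, where $\pi_i=\Pr(t_{i+1}<Y\le t_i)$. We have $\ell_i=t_it_{i+1}/T\le2t_{i+1}^2/T$ and $\sum_i t_{i+1}\pi_i\le1$. These brackets thus contribute at most $1/(2T)$ in total.

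Both expressions in (6) equal $(\sum_i\ell_i^{2/3})^3$. Finally, $\sum_i\ell_i^{2/3}\le T^{2/3}(1+\sum_{i\ge1}i^{-4/3})\le5T^{2/3}$. ∎

Below we use the fact that $0\preceq C\preceq C'$ implies $\|C\|_F\le\|C'\|_F$ for the Frobenius norm.

**Theorem 4.3.** *As $N\to\infty$, $R_I=\Theta(N^{-1/2})$. Algorithm 2 attains this rate.*

*Proof.* Put $v=\coth^2(\varepsilon/2)/n_0=O(1/N)$. The vectors $A$ and $A'$ are independent. They have mean $G$ and a common covariance matrix $C\preceq v\operatorname{diag}(1/q_i)$.

Let $\Lambda=\operatorname{diag}(\ell_i)$. Given the first round, $\hat\theta$ has variance at most $v\Psi^2$ and mean
$$
\sum_i\ell_i\big((A_i+A_i')G_i-A_iA_i'\big)=\theta^*-(A-G)^\top\Lambda(A'-G).
$$
By (6), the last term has second moment
$$
\|\Lambda^{1/2}C\Lambda^{1/2}\|_F^2\le125v^2T^2=O(1/N).
$$
Minkowski's inequality and (6) give
$$
(E\Psi^2)^{1/2}\le2\sum_i\ell_iG_i+2\sqrt v\sum_i\ell_i/\sqrt{q_i}=O(1).
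$$
Together with Lemma 4.3, these bounds give $E(\hat\theta-\theta)^2=O(1/N)$.

For the lower bound, Duchi et al. (2018) show that the transcripts of an interactive protocol under $P$ and $P'$ satisfy
$$
\mathrm{KL}\le4(e^\varepsilon-1)^2\,n\,\mathrm{TV}(P,P')^2.\tag{7}
$$
If $Y=2$ with probability $z$ and $Y=0$ otherwise, then $\theta=2z^2$. Take $z=1/2$ and $z=1/2-c/\sqrt N$. For a small constant $c$, (7) and Pinsker's inequality put the transcripts within $1/2$ in total variation. The two values of $\theta$ differ by order $N^{-1/2}$, so the two-point testing bound and Lemma 4.2 finish the proof. ∎

### 4.4 Exact Risk for Local Privacy with One Round

Few people have high incomes. The information in a report about the upper tail is therefore governed by its likelihood ratios relative to a low income. The next lemma bounds how much these ratios can vary, and it explains the formula for $s$. Put $\kappa=d_+-2s$.

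**Lemma 4.4.**

1. *For each sign $\sigma$, we have $0<a_\sigma\le d_\sigma$ and $a_\sigma(d_\sigma-a_\sigma)=s^2+\sigma\kappa a_\sigma$.*
2. *Suppose that all ratios among the positive numbers $1,r_1,\dots,r_k$ are at most $e^\varepsilon$. Let $\bar r$ be the average of $r_1,\dots,r_k$. Then*
$$
\frac1k\sum_i(r_i-\bar r)^2\le s^2+\kappa(\bar r-1).
$$

*Proof.* We first show that
$$
\max_{0\le x\le d_\sigma}x(d_\sigma-\sigma\kappa-x)=s^2,\quad\text{attained at }x=a_\sigma.\tag{8}
$$
For $\sigma=+$, this follows from $d_+-\kappa=2s$ and $s\le d_+/2$. For $\sigma=-$ and $\varepsilon\le\ln3$, we have $s=(d_++d_-)/4\le d_-$ and $d_-+\kappa=2s$, so (8) holds again.

For $\sigma=-$ and $\varepsilon>\ln3$, put $z=\sqrt{e^\varepsilon+1}-1>1$. Then $s=d_-z$ and $\kappa=d_-z^2$. The quadratic in (8) increases on $[0,d_-]$, and its value at $d_-$ is $\kappa d_-=s^2$. This proves (8) and part 1.

For part 2, let $a=\min(1,r_1,\dots,r_k)\in[e^{-\varepsilon},1]$. Averaging $(r_i-a)(ae^\varepsilon-r_i)\ge0$ bounds the variance by $(\bar r-a)(ae^\varepsilon-\bar r)$. With $w=\bar r/a\in[1,e^\varepsilon]$, it remains to show that
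$$
a^2(w-1)(e^\varepsilon-w)-\kappa(aw-1)\le s^2 .
$$
For fixed $w$, the left side is convex in $a$, so we need only check the endpoints. At $a=1$, use (8) with $\sigma=+$ and $x=w-1$. At $a=e^{-\varepsilon}$, use (8) with $\sigma=-$ and $x=1-aw$. ∎

The Poisson pieces in Algorithm 3 give rise to the correlation function
$$
k_J(u)=\frac1H\int_{1/J}^1e^{-\lambda|u|}\,\frac{d\lambda}\lambda,\qquad H=\ln J .
$$
The following inequality, proved in Appendix A.2, controls how well they resolve an increasing function of log income.

**Lemma 4.5.** *Let $J\ge2$, let $h:[0,J]\to[0,2]$ have integral $M\le2$, and put $\Phi(u)=\int_0^uh$. For any finitely many points $u_i\in[0,J]$ and real numbers $c_i$,*
$$
\Big(\sum_ic_i\Phi(u_i)\Big)^2\le\Big(\frac{M^2H^2}{\pi^2}+O(H)\Big)\sum_{i,j}c_ic_jk_J(u_i-u_j),
$$
*with an absolute implied constant.*

**Theorem 4.4.** *As $N\to\infty$,*
$$
R_1=\Big(\frac2\pi+o(1)\Big)\frac{\ln\ln N}{s(\varepsilon)\sqrt n}.
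$$
*Algorithm 3 attains this risk.*

#### 4.4.1 Proof of the upper bound

We first bound $\Sigma$ from below. In the second component of $\nu$, two points at distance $u$ lie in the same piece with probability $k_J(u)$. Hence, in that component and for $y,y'>B$,
$$
E(r(y)-1)(r(y')-1)=\sum_\sigma w_\sigma a_\sigma^2+k_J(\ln y-\ln y')\sum_\sigma w_\sigma a_\sigma(d_\sigma-a_\sigma).
$$
The last sum equals $s^2$, by part 1 of Lemma 4.4 and $w_+a_+=w_-a_-$. Since $\Sigma\succeq E_\nu(r-1)(r-1)^\top$, every vector $c$ satisfies
$$
c^\top\Sigma c\ge\gamma^3a_-^2\sum_iq_i'(c^\top e_i)^2,\tag{9}
$$
$$
c^\top\Sigma c\ge(1-\gamma)s^2\sum_{y,y'>B}c_yc_{y'}k_J(\ln y-\ln y').\tag{10}
$$
The $e_i$ form a basis, so $\Sigma$ is invertible. Both $a_-$ and $s$ are of order $\varepsilon$.

A report has density $r^\top p$ with respect to $\nu$. Thus $EV_u=\Sigma^{-1}\Sigma p=p$, and $E\hat\theta=\theta^*$. Since $\Pr(Y^*>B)\le2/B$, this density is at most $1+\max(\gamma,2d_+/B)=1+o(1)$. Therefore
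$$
EV_uV_u^\top\preceq(1+o(1))\Sigma^{-1}.
$$
Define the norm $\|f\|_*^2=f^\top\Sigma^{-1}f=\sup_{c\ne0}(c^\top f)^2/c^\top\Sigma c$. The variance formula for a U-statistic gives
$$
\operatorname{Var}\hat\theta\le(1+o(1))\Big(\frac4n\|Kp\|_*^2+\frac2{n(n-1)}\|K^{1/2}\Sigma^{-1}K^{1/2}\|_F^2\Big).\tag{11}
$$

For the second term, let $\Sigma_0=\sum_iq_ie_ie_i^\top$. The eigenvalues of $K^{1/2}\Sigma_0^{-1}K^{1/2}$ are $\ell_i/q_i$, and (9) gives $\Sigma\succeq\gamma^3a_-^2\Sigma_0/2$. By (6), the term is
$$
O(\gamma^{-6}T^2/N^2)=O(H^{3/2}/N).
$$

For the first term, split $Kp=\sum_i\ell_iG_ie_i$ into $f_0+f_1$, where $f_0$ contains the terms with $t_i\le B$. By (9) and the Cauchy–Schwarz inequality,
$$
\|f_0\|_*^2\le\frac1{\gamma^3a_-^2}\sum_{t_i\le B}\frac{\ell_i^2G_i^2}{q_i'}\le\frac{4B}{\gamma^3a_-^2}=O(H/s^2).
$$
Define $h(u)=e^uG_i$ when $B\le t_{i+1}\le e^u<t_i$, and $h(u)=0$ elsewhere. Markov's inequality gives $h\le2$, and $\int h\le1+1/T$. We have $f_1(y)=\int_0^{\ln y}h$ for $y>B$, and $f_1(y)=0$ otherwise. Lemma 4.5 and (10) now give
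$$
\|f_1\|_*\le(1+o(1))\frac H{\pi s}.
$$

Thus (11) is at most $(4+o(1))H^2/(\pi^2s^2n)$. The squared bias is $O(1/N)$ by Lemma 4.3, and $H\sim\ln\ln N$. ∎

#### 4.4.2 Proof of the lower bound

We place almost all income at a scale that the protocol resolves poorly. For this proof, redefine $J=\lfloor(\ln N)/8\rfloor$, and set
$$
D=\lfloor J/\ln J\rfloor,\qquad\beta=N^{-1/4},\qquad\zeta=2\beta\sum_{i=1}^Je^i=O(N^{-1/8}).
$$
Let $c_k=(1-|k|/D)/k$ for $0<|k|<D$, and let $c_k=0$ otherwise. Then $\sum_kc_k=0$ and $|c_k|\le1$.

Up to a factor of modulus one, the Fourier series of $(c_k)$ is a Fejér mean of the function $\pi-\omega$ on $(0,2\pi)$. It is therefore bounded by $\pi$. By Parseval's identity,
$$
\sum_j\Big(\sum_{i=1}^Jc_{i-j}v_i\Big)^2\le\pi^2\sum_{i=1}^Jv_i^2\qquad\text{for all }v\in\mathbb R^J.\tag{12}
$$

For integers $D\le j\le J-D$ and real $|\xi|\le\beta$, let $P_{j,\xi}$ consist of
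$$
(1-\zeta)e^{-j}\delta_{e^j}+\sum_{i=1}^J(\beta+\xi c_{i-j})\delta_{e^i},
$$
with the remaining probability at zero. Its mean is at most one, and its mass at zero is $1-o(1)$.

Under this distribution, $E\min(e^i,Y)=\min(e^{i-j},1)+O(\zeta)$. Uniformly in $j$ and $\xi$,
$$
\begin{aligned}
\frac{d}{d\xi}\theta(P_{j,\xi})&=2\sum_ic_{i-j}E\min(e^i,Y)\\
&=2\sum_{k=1}^{D-1}c_k(1-e^{-k})+O(\zeta\ln D)=(2+o(1))\ln D .
\end{aligned}\tag{13}
$$

Fix a one-round protocol, a respondent, and the public random numbers. Let $r_i$ be the density of $Q(\cdot\mid e^i)$ with respect to $Q(\cdot\mid0)$, and let $E_0$ denote expectation under $Q(\cdot\mid0)$. Let $\bar r$ be the average of $r_1,\dots,r_J$, so that $E_0\bar r=1$.

Under $P_{j,\xi}$, the density of the report is at least the mass at zero. Its derivative in $\xi$ is $\sum_ic_{i-j}r_i=\sum_ic_{i-j}(r_i-\bar r)$. The Fisher information about $\xi$ is therefore at most $(1+o(1))I_j$, where
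$$
I_j=E_0\Big(\sum_ic_{i-j}(r_i-\bar r)\Big)^2 .
$$
By (12) and part 2 of Lemma 4.4,
$$
\sum_jI_j\le\pi^2J\,E_0\big[s^2+\kappa(\bar r-1)\big]=\pi^2Js^2 .
$$

The reports are independent given the public random numbers. We may thus sum these bounds over respondents and average over those numbers. There are $(1-o(1))J$ choices of $j$. Hence, for some fixed $j$, the transcript has Fisher information $I(\xi)\le(1+o(1))\pi^2ns^2$ for all $\xi$.

Give $\xi$ the prior density $\beta^{-1}\cos^2(\pi\xi/2\beta)$, which has Fisher information $\pi^2/\beta^2=o(N)$. The van Trees inequality (Gill and Levit 1995) and (13) show that every estimator satisfies
$$
E(\hat\theta-\theta)^2\ge\frac{(E\,d\theta/d\xi)^2}{EI(\xi)+\pi^2/\beta^2}\ge(1-o(1))\frac{4\ln^2D}{\pi^2ns^2}.
$$
Since $\ln D\sim\ln\ln N$, Lemma 4.2 completes the proof. ∎

## 5 Illustrations

We evaluate our formulas at $n=115{,}777$, the size of the Current Population Survey sample used by Lan and Reiter, and at $\varepsilon=0.25$. These figures are calculations rather than simulations.

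The implementation of Lan and Reiter adds Cauchy noise with scale at least $16\,IQ(X)/(n\varepsilon)$. At an illustrative value $IQ(X)=40$, its median absolute error is at least $0.022$. If $\bar x$ is known, Algorithm 1 with $\eta=0$ has median absolute error $0.000048$ for every value of $IQ(X)$. Our algorithm uses information that theirs does not, so this comparison applies only when the mean is available.

For inference about a population with a known mean, take $\eta=0.15$ and $\alpha=0.05$ in (5). The interval has half-width about $0.011$, of which $0.0003$ comes from the privacy noise. It is valid even if incomes have infinite variance.

## 6 Discussion

The dependence of private Gini estimation on the largest income comes from the denominator of the index. The numerator $\theta$ in $g=1-\theta/\mu$ requires only an upper bound on the mean. Our risk bounds therefore also apply to Sen's welfare index when the mean is bounded but unknown. For the Gini index, an error in the assumed mean carries through to the estimate, as (4) shows.

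The Gini index is a boundary case. The extended indices of Yitzhaki (1983) are $1-\mu^{-1}\int\bar F^{\,a}$ for $a>1$, with $a=2$ giving the Gini index. Let $P_z$ put mass $z$ at $1/z$ and the rest at zero. The indices of $P_z$ and $P_{z/2}$ differ by order $z^{a-1}$. Taking $z$ to be a small multiple of $N^{-1/2}$ in (7) shows that every local protocol has error at least of order $N^{-(a-1)/2}$. Thus Theorem 4.3 fails for every $1<a<2$.

We have determined the order of $R_I$ but not its leading constant. The remainder terms in Theorem 4.4 vanish very slowly, so Algorithm 3 is not intended for use at ordinary sample sizes. Our sampling results also assume nonnegative, independent incomes, and extending them to weighted survey designs remains open.

## A Appendix

### A.1 Lower Bound in Theorem 4.2

Fix $\delta\in(0,1/4)$ and draw $z$ uniformly from $[1/2-\delta,1/2]$. Each income is $2$ with probability $z$ and is zero otherwise, so $EY\le1$ and $\theta=2z^2$. Given a private estimator $\hat\theta\in[0,1]$, let $\hat z$ be $(\hat\theta/2)^{1/2}$ clipped to this interval. Then
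$$
|\hat\theta-\theta|\ge(2-4\delta)|\hat z-z|.
$$

Let $S$ count the nonzero incomes, and put $\bar z=E(z\mid S)$. Given $S$, the data are a uniformly random arrangement, independent of $z$. Hence
$$
E(\hat z-z)^2=E(z-\bar z)^2+E(\hat z-\bar z)^2.\tag{14}
$$

We claim that $E(\bar z-S/n)^2=o(1/n)$. Suppose $S/n$ lies inside the prior interval, at least $n^{-1/4}$ from both ends. The posterior is then a $\mathrm{Beta}(S+1,n-S+1)$ distribution conditioned on an event of probability $1-e^{-\Omega(\sqrt n)}$, so $\bar z=S/n+O(1/n)$. The remaining values of $S$ have probability $o(1)$. Since $E(z-S/n)^4=O(n^{-2})$, they contribute $o(1/n)$ by the Jensen and Cauchy–Schwarz inequalities.

The claim gives
$$
E(z-\bar z)^2=E(z-S/n)^2-E(\bar z-S/n)^2\ge\frac{1/4-\delta^2}n-o(1/n).\tag{15}
$$
With $Z=n\hat z-S$, it also gives
$$
E(\hat z-\bar z)^2\ge(1-\delta)\frac{EZ^2}{n^2}-o(1/n).\tag{16}
$$

It remains to bound the error of a private count. The constant is that of the geometric mechanism of Ghosh et al. (2012), and we give a direct argument. For all integers $k$,
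$$
\pi_k:=\Pr(S=k)=\frac{\Pr(\mathrm{Bin}(n+1,\frac12)>k)-\Pr(\mathrm{Bin}(n+1,\frac12-\delta)>k)}{\delta(n+1)}.
$$
Both probabilities in the numerator are monotone in $k$. Thus $\sum_k|\pi_{k+j}-\pi_k|\le2j/(\delta n)$ for every integer $j\ge1$.

Let $Q_k$ be the distribution of $n\hat z$ given $S=k$. Random arrangements with $k$ and $k+j$ nonzero entries can be coupled to differ in $j$ places. Privacy therefore gives $Q_k\ge e^{-\varepsilon j}Q_{k+j}$, and likewise with the indices exchanged. It follows that
$$
\Pr(Z\ge j)\ge e^{-\varepsilon j}\sum_k\min(\pi_k,\pi_{k+j})\,Q_{k+j}[k+j,\infty)\ge e^{-\varepsilon j}\Big(\Pr(Z\ge0)-\frac{2j}{\delta n}\Big).
$$
The same argument bounds $\Pr(Z<-j)$ in terms of $\Pr(Z<0)$. Adding the two bounds gives
$$
EZ^2\ge\sum_{j\ge1}(2j-1)e^{-\varepsilon j}\Big(1-\frac{4j}{\delta n}\Big)=\frac2{\varepsilon^2}-O\Big(\frac1\varepsilon+\frac1{\delta n\varepsilon^3}\Big).
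$$
Because $n\varepsilon\to\infty$, the remainder is $o(n+\varepsilon^{-2})$. Combining (14)–(16) with Lemma 4.2,
$$
R_C^2\ge(2-4\delta)^2(1-\delta-o(1))\Big(\frac{1/4-\delta^2}n+\frac2{n^2\varepsilon^2}\Big).
$$
Letting $\delta\to0$ proves the bound. ∎

### A.2 Proof of Lemma 4.5

Extend $\Phi$ by zero for $u<0$ and by $Me^{-(u-J)/J}$ for $u>J$. The extension is continuous, and its integral is at most $2MJ$. Its derivative is $h$ minus $M$ times a shifted exponential density of scale $J$. With $\hat f(\omega)=\int f(u)e^{-\mathrm i\omega u}du$, we obtain
$$
|\hat\Phi(\omega)|\le2MJ,\qquad|\omega\hat\Phi(\omega)|\le|\hat h(\omega)|+\frac M{J|\omega|}.\tag{17}
$$
Also $|\hat h|\le M$ and $\int|\hat h|^2=2\pi\int h^2\le8\pi$. In particular $\hat\Phi$ is integrable, so Fourier inversion applies.

We can write $k_J(u)=\int e^{\mathrm i\omega u}\rho(\omega)\,d\omega$, where
$$
\rho(\omega)=\frac1{\pi H}\int_{1/J}^1\frac{d\lambda}{\lambda^2+\omega^2}=\frac{\phi(|\omega|)}{\pi H|\omega|},
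$$
$$
\phi(\omega)=\arctan(J\omega)-\arctan\omega=\arctan\frac{(J-1)\omega}{1+J\omega^2}.
$$
Let $C(\omega)=\sum_ic_ie^{\mathrm i\omega u_i}$. Then
$$
\sum_ic_i\Phi(u_i)=\frac1{2\pi}\int\hat\Phi C,\qquad \sum_{i,j}c_ic_jk_J(u_i-u_j)=\int|C|^2\rho .
$$
By the Cauchy–Schwarz inequality, the lemma holds with the factor
$$
\frac1{4\pi^2}\int_{\mathbb R}\frac{|\hat\Phi|^2}\rho=\frac H{2\pi}\int_0^\infty\frac{\omega|\hat\Phi(\omega)|^2}{\phi(\omega)}\,d\omega.\tag{18}
$$
We bound the last integral on three ranges, writing $c$ for a positive absolute constant.

* For $\omega\le1/J$, we have $\phi(\omega)\ge cJ\omega$. By (17) the integrand is $O(J)$, so this range contributes $O(1)$.
* For $\omega\ge1$, we have $\phi(\omega)\ge c/\omega$. The integrand is $O(|\hat h(\omega)|^2+(J\omega)^{-2})$, so this range also contributes $O(1)$.
* For $1/J\le\omega\le1$, we have both $\phi(\omega)\ge\arctan(1/3)$ and $\phi(\omega)\ge\pi/2-\omega-1/(J\omega)$. The integrand is therefore at most
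$$
\frac{2M^2}{\pi\omega}\Big(1+O\Big(\omega+\frac1{J\omega}\Big)\Big).
$$
This range contributes at most $2M^2H/\pi+O(1)$.

Thus (18) is at most $M^2H^2/\pi^2+O(H)$. ∎
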